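# Polynomial Maximization Is Efficient Exactly When the Moments Determine the Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear regression with i.i.d. errors, the polynomial maximization method (PMM) of degree $S$ turns $2S$ error moments into an estimator whose variance falls as $S$ grows. We show that, for errors with finite moments and finite Fisher information, the variance falls to the Cramér–Rao bound if and only if the moments determine the error law. Sufficiency is classical. Necessity follows from a new result on the moment problem: the score of an indeterminate law is never a mean-square limit of polynomials. The same dichotomy holds for scale parameters and for a feasible estimator with a data-driven degree. We also attain the smallest variance that $2S$ moments can guarantee, and show that for every $S\ge2$ PMM misses it outside a null set of moment vectors. In particular, under every skewed or platykurtic law, second-order least squares is strictly dominated by an estimator built from the same four moments.

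**Keywords:** polynomial maximization method · moment problem · Fisher information · asymptotic efficiency · second-order least squares · entire functions

## 1. Introduction

Least squares ignores the shape of the error law, and maximum likelihood needs all of it. The polynomial maximization method of Kunchenko (2002) offers a sequence of intermediate estimators, indexed by a degree $S$. Zabolotnii (2026a) identifies degree two with the second-order least squares (SLS) estimator of Wang and Leblanc (2008) and measures the efficiency reserve opened by degree three. That paper describes its bounds as a frontier within the polynomial class, and leaves open how far the frontier lies from what is possible.

Two questions are involved. The first is the founding claim of the method, that PMM becomes equivalent to maximum likelihood as $S\to\infty$ (see Zabolotnii 2026b, §4.3). A sufficient condition and some counterexamples are known, but to our knowledge the laws for which the claim holds have not been characterized. The second is whether a polynomial makes the best use of the moments it is given.

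We answer both for i.i.d. errors independent of the design. There are four contributions.

1. *The limit of the hierarchy.* For a law with finite moments and finite Fisher information, PMM reaches the information bound exactly when the law is moment determinate (Theorem 1). This holds for scale as well as location (Corollary 1).
2. *The feasible estimator.* With an explicit data-driven degree, the plug-in estimator is efficient exactly for the same laws (Theorem 2).
3. *The frontier at finite degree.* A non-polynomial estimator attains the best variance that $2S$ moments can guarantee. We identify all moment vectors at which PMM attains it (Theorem 3).
4. *A reserve beyond every degree.* For each indeterminate law with finite information, an estimator built from finitely many moments outperforms PMM of every degree, under all laws with the same moments (Theorem 4).

Section 2 gives notation and earlier work. Section 3 treats the limit of the hierarchy and Section 4 the frontier. Section 5 evaluates the loss for lognormal errors, and Section 6 discusses scope. The longer proofs are in the Supplement, which follows the conclusion.

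## 2. Background and literature map

### 2.1 Notation

The model is
$$y_i=\beta_0+\beta_1x_i+e_i,\qquad i=1,\dots,N,$$
and the estimand is $\beta_1$. The error law is $\mu$, with moments $m_k$, variance $\sigma^2$, skewness $\gamma_3$ and excess kurtosis $\gamma_4$. The norm of $L^2(\mu)$ is $\|\cdot\|$. A law with all moments finite is *determinate* if no other law on $\mathbb R$ has the same moments, and *indeterminate* otherwise.

The Fisher information for location is
$$I(\mu)=\sup_{\chi\in C_c^1}\Bigl\{2\int\chi'\,d\mu-\int\chi^2\,d\mu\Bigr\}.$$
It is convex and weakly lower semicontinuous in $\mu$. It is finite exactly when $\mu$ has an absolutely continuous density $f$ whose score $s=-f'/f$ lies in $L^2(\mu)$ (Huber 1981, §4.4). In that case $I=\|s\|^2=4\int\{(\sqrt f)'\}^2$, and $f$ is bounded because $\int|f'|\le\sqrt I$.

### 2.2 The polynomial maximization method

Let $\Gamma_S=(m_{j+k})_{0\le j,k\le S}$ and $b_k=km_{k-1}$, with $b_0=0$. The degree-$S$ information is
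$$I_S=\max_{\deg p\le S}\Bigl\{2\int p'\,d\mu-\int p^2\,d\mu\Bigr\}=b^{\top}\Gamma_S^{-1}b .$$
The maximizer $\eta_S$ has coefficient vector $\Gamma_S^{-1}b$ and is the PMM polynomial. The variance-reduction coefficient of Zabolotnii (2026a) is $g_S=1/(\sigma^2I_S)$. We put $I_\infty=\lim_SI_S$, which depends only on the moments.

When $I<\infty$, integration by parts gives $\int p'\,d\mu=\int ps\,d\mu$. Hence $\eta_S$ is the projection of the score onto the polynomials of degree at most $S$, and
$$I-I_S=\|s-\eta_S\|^2. \tag{1}$$

Let $\hat\beta_1^{(0)}$ and $\hat e_i$ be the least-squares slope and residuals, and let $z_i=x_i-\bar x$. Each estimating function $\psi$ gives a one-step estimator
$$T(\psi)=\hat\beta_1^{(0)}+\frac{\sum_iz_i\,\psi(\hat e_i)}{\sum_iz_i^2\,\psi'(\hat e_i)} .$$
Feasible PMM is $T(\hat\eta_S)$, where a hat means that residual moments replace population moments. With $v=\operatorname{Var}x$ and $S$ fixed, $\sqrt N\{T(\hat\eta_S)-\beta_1\}$ has limiting variance $1/(vI_S)$ (Zabolotnii 2026a, Proposition 3). The Cramér–Rao bound is $1/(vI)$.

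### 2.3 Moments and efficiency: three strands

*Sufficient conditions.* By (1), $I_\infty=I$ whenever the polynomials are dense in $L^2(\mu)$. By a theorem of M. Riesz, they are dense whenever $\mu$ is determinate. This argument appears in Kagan et al. (2013, §7) and Carron (2011). Newey (1988, 2004) uses spanning conditions of this kind to obtain efficiency from a growing number of moment restrictions.

*Failure for particular laws.* Carron (2011) showed that the moments of a lognormal variable miss much of the information on its two parameters. For a general indeterminate law he records the weak inequality between the two informations.

*Least informative laws.* That the least informative member of a convex class yields a minimax estimator is Huber's principle (1981, Chapter 4). That minimizing Fisher information under moment constraints leads to a Schrödinger or Riccati equation is also known (Frieden 1990; Borwein, Lewis and Noll 1996; Živojnović 1998). Section 4 uses both ideas. It adds a feasible estimator and the exact comparison with PMM at finite and infinite degree.

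## 3. Efficiency as moment determinacy

Each result names the assumptions it needs.

- **A1** (*model*). The pairs $(x_i,e_i)$ are i.i.d., $x$ is independent of $e$, $\mathbb Ee=0$, $v>0$ and $\mathbb Ex^4<\infty$.
- **A2($S$)** (*moments*). $m_{2S}<\infty$ and $\Gamma_S$ is positive definite. A2($\infty$) means that this holds for every $S$.
- **A3** (*information*). $I(\mu)<\infty$.

### 3.1 Main equivalence theorem

**Theorem 1 (Efficiency $=$ determinacy).** *Under A2($\infty$) and A3, $I_\infty=I(\mu)$ if and only if $\mu$ is determinate.*

Let $\mathcal H$ be the closure of the complex polynomials in $L^2(\mu)$. If $\mu$ is indeterminate, a second theorem of Riesz shows that each element of $\mathcal H$ is represented by an entire function (Supplement S1). The theorem rests on the following restriction on these functions.

**Proposition 1 (No semibounded primitive).** *Let $\mu$ be indeterminate and have a density. Let $G$ be entire, real and bounded below on $\mathbb R$, with $\int e^{\delta G}d\mu<\infty$ for some $\delta>0$. If $G'\in\mathcal H$, then $G$ is constant.*

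*Proof sketch* (full proof in Supplement S1). After adding a constant, factor $G=|A|^2$ on $\mathbb R$ with $A$ entire. The square root $A$ grows so much more slowly than $\mathcal H$ permits that $Ap\in\mathcal H$ for every polynomial $p$. The exponential moment shows that multiplying by $A$ costs no more in norm than multiplying by $t+i$. Together these facts force $A$ to be a polynomial, and a nonconstant polynomial $G$ would make $\mu$ determinate.

*Proof of Theorem 1.* Sufficiency is the argument of §2.3. Conversely, suppose that $\mu$ is indeterminate and $I_\infty=I$. By (1), $s\in\mathcal H$, so we may take $s$ entire. Since $f'=0$ almost everywhere on $\{f=0\}$, the equation $f'=-sf$ holds almost everywhere on $\mathbb R$. Hence $f=e^{-G}$ with $G$ entire and $G'=s$.

Because $f$ is bounded, $G$ is bounded below. By Hölder's inequality,
$$\int e^{G/4}d\mu=\int f^{3/4}\le\Bigl(\int(1+t^2)f\Bigr)^{3/4}\Bigl(\int(1+t^2)^{-3}\Bigr)^{1/4}<\infty .$$
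Proposition 1 makes $f$ constant, which is impossible. ∎

**Corollary 1 (Scale parameters).** *Assume A2($\infty$). Let $\mu$ have a density $f$ that is locally absolutely continuous on $\mathbb R\setminus\{0\}$, with scale score $-1-tf'/f$ in $L^2(\mu)$. This score lies in $\mathcal H$ if and only if $\mu$ is determinate.*

The proof is in Supplement S1.

### 3.2 What Theorem 1 adds beyond Riesz's theorems

For an indeterminate density, $\mathcal H$ is a proper subspace of $L^2(\mu)$. That does not settle efficiency, which requires only one function to lie in $\mathcal H$. Riesz's description of $\mathcal H$ gives a strict loss when the score is visibly not entire, as for the lognormal. It does not decide densities $e^{-G}$ with $G$ entire of exponential type zero.

Theorem 1 needs no information on the form of the density. This matters in Theorem 4, where it is applied to a law known only as the solution of a minimization problem.

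### 3.3 The feasible estimator and the choice of degree

Let $\hat M=2+\max_i|\hat e_i|$, and let $\hat\lambda_S$ be the smallest eigenvalue of $\hat\Gamma_S$. Define
$$\hat S=\max\{S\ge1:\ \hat M^{2S}/\hat\lambda_S\le N^{1/100}\}, \tag{2}$$
with $\hat S=1$ if the set is empty.

**Theorem 2 (Feasible dichotomy).** *Assume A1, A2($\infty$) and A3.*

*(i) If $\mu$ is determinate, then $\sqrt N\{T(\hat\eta_{\hat S})-\beta_1\}\to\mathcal N(0,1/(vI))$ in law.*

*(ii) If $\mu$ is indeterminate, then along a sequence of sample sizes the limit is $\mathcal N(0,1/(vI_\infty))$, with $I_\infty<I$.*

The proof is in Supplement S2. Part (i) needs no exponential moment and no growth condition on the moments.

### 3.4 Where the equivalence stops

One might expect that a determinate law with $I=\infty$ has $I_\infty=\infty$. This is false, so A3 cannot be dropped.

**Proposition 2.** *There is a determinate law satisfying A2($\infty$) with $I=\infty$ and $I_\infty<\infty$.*

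*Proof.* The density proportional to $\exp\{-(1+t^2)^{1/4}\}$ has finite information and is indeterminate by Krein's criterion. Its moment problem has exactly one N-extremal solution $\nu$ with an atom at $0$, and $\nu$ is discrete (Simon 1998, Proposition 1.7 and Theorem 5). By uniqueness, $\nu$ is symmetric. Deleting an atom from an N-extremal measure leaves a determinate measure (Berg and Christensen 1981). Thus $\nu_0=\nu-\nu(\{0\})\delta_0$ is determinate.

Both $\int p'\,d\nu$ and $p'(0)$ are bounded by a constant times $\|p\|_{L^2(\nu)}$. The first bound holds because $I_\infty(\nu)<\infty$, and the second follows from (S.1) and Cauchy's estimate. For odd $p$, the norms in $L^2(\nu)$ and $L^2(\nu_0)$ agree. The even part of a polynomial is orthogonal to its odd part and contributes nothing to $\int p'\,d\nu_0$. Hence $\nu_0$, once normalized, has $I_\infty<\infty$. It is discrete, so $I=\infty$. ∎

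## 4. An efficiency reserve beyond the polynomial class

### 4.1 The frontier at finite degree

Let $\mathcal M$ be the open convex set of vectors $m=(m_1,\dots,m_{2S})$ for which $\Gamma_S$ is positive definite. Define
$$J_S(m)=\inf\{I(\nu):\ \nu\text{ has first }2S\text{ moments }m\}.$$
By (1), $I_S\le J_S$.

Call $m$ *exceptional* if there is a density $e^{-Q}$, with $Q$ a polynomial of degree at most $S+1$, such that:

- its moments agree with $m$ through order $2S-1$;
- its moment of order $2S$ is at most $m_{2S}$, with equality if $\deg Q=S+1$.

The exceptional vectors depend smoothly on at most $S+1$ parameters, so they form a null set for $S\ge2$.

**Theorem 3 (What $2S$ moments guarantee).** *For each $m\in\mathcal M$ there are a polynomial $V_m$ of degree at most $2S$ and a smooth function $\psi_m$ such that*
$$\psi_m^2-2\psi_m'=V_m,\qquad \int V_m\,d\nu=-J_S(m)\ \text{ for every }\nu\text{ with moments }m, \tag{3}$$
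*and the following statements hold.*

*(i) Under A1 and A2($S$), $\sqrt N\{T(\psi_{\hat m})-\beta_1\}$ is asymptotically centered normal with variance at most $1/(vJ_S)$.*

*(ii) For any regular estimator, the supremum of the limiting variance over the error laws with moments $m$ and finite information is at least $1/(vJ_S)$.*

*(iii) $I_S(m)=J_S(m)$ if and only if $m$ is exceptional.*

The proof is in Supplement S3. Equation (3) explains the gain. The moments fix the quantity $2\mathbb E\psi'-\mathbb E\psi^2$ whenever $\psi^2-2\psi'$ is a polynomial of degree at most $2S$. PMM requires $\psi$ itself to be a polynomial, which is a stronger restriction.

**Corollary 2 (SLS is dominated).** *Under A1 and A2(2), suppose that $\gamma_3\neq0$ or $\gamma_4<0$. Then $T(\psi_{\hat m})$, built from four residual moments, has strictly smaller limiting variance than SLS. The ratio of the two variances is unbounded over such laws.*

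*Proof.* SLS has limiting variance $1/(vI_2)$ (Zabolotnii 2026a, Theorem 1). For $S=2$, integrability forces $Q$ to be quadratic. So $m$ is exceptional exactly when $\gamma_3=0$ and $\gamma_4\ge0$.

Now fix $\sigma=1$ and $\gamma_3=0$, and let $\gamma_4\downarrow-2$. Then $I_2=1$, while all laws with these moments converge weakly to a two-point law. Lower semicontinuity gives $J_2\to\infty$. ∎

There is no conflict with the efficiency of SLS proved by Kim and Ma (2012). Their model restricts only two conditional moments, whereas A1 assumes independence.

### 4.2 What no polynomial degree can read

**Theorem 4 (Finitely many moments beat every degree).** *Under A2($\infty$), $J_S$ increases to*
$$J_\infty=\inf\{I(\nu):\ \nu\text{ has all the moments of }\mu\}.$$

*(i) If $\mu$ is determinate, then $J_\infty=I(\mu)$, whether this is finite or infinite.*

*(ii) If $\mu$ is indeterminate and $I_\infty<\infty$, then $J_{S_0}>I_\infty$ for some finite $S_0$.*

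*Proof.* Clearly $J_S\le J_{S+1}\le J_\infty$. Suppose that $\lim J_S<\infty$. Choose $\nu_S$ with the first $2S$ moments of $\mu$ and $I(\nu_S)\le J_S+1/S$. A subsequence converges weakly to a law $\nu$, which has all the moments of $\mu$ by uniform integrability. Lower semicontinuity gives $I(\nu)\le\lim J_S$. Hence $\lim J_S=J_\infty$, and the infimum is attained when finite. This proves (i).

In (ii) there is nothing to prove if $J_\infty=\infty$. Otherwise the minimizer $\nu$ is indeterminate and has finite information. Theorem 1 gives $J_\infty=I(\nu)>I_\infty(\nu)=I_\infty(\mu)$. ∎

The failure of PMM is therefore not explained by the moments leaving the law undetermined. Even the least informative law with those moments carries more information than the polynomials extract. By Theorem 3(i), one estimator using $2S_0$ moments then beats every degree, uniformly over these laws.

## 5. Lognormal errors

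Let $e=Y-\mathbb EY$, where $Y=e^{\tau Z}$ and $Z$ is standard normal. Put $q=e^{-\tau^2}$ and $(q)_n=\prod_{j=1}^n(1-q^j)$.

**Proposition 3.** *For these errors,*
$$\frac1{g_S}=\frac{1-q}{q^3}\sum_{n=1}^Sq^n(q)_n\Bigl(\sum_{j=1}^n\frac{q^j}{1-q^j}\Bigr)^2,\qquad \sigma^2I=\frac{1-q}{q^4}\,(1+\tau^{-2}).$$

*Proof.* Let $a_k=\mathbb EY^k=q^{-k^2/2}$ and $D(w)=\prod_{j=0}^{n-1}(1-q^jw)=\sum_kd_kw^k$. Put $W_n(t)=\sum_kd_kt^k/a_k$. Then $\mathbb E[Y^jW_n(Y)]=a_jD(q^{-j})$, which vanishes for $0\le j<n$. So the $W_n$ are the orthogonal (Stieltjes–Wigert) polynomials. Moreover,
$$\mathbb EW_n^2=d_nD(q^{-n})=q^{-n}(q)_n,\qquad \mathbb EW_n'=q^{1/2}D'(q)=-q^{-1/2}(q)_n\sum_{j=1}^n\frac{q^j}{1-q^j}.$$
Now use $I_S=\sum_{n\le S}(\mathbb EW_n')^2/\mathbb EW_n^2$ and $\sigma^2=(1-q)/q^2$. The score is $(1+Z/\tau)e^{-\tau Z}$, with second moment $q^{-2}(1+\tau^{-2})$. ∎

**Table 1.** Asymptotic efficiencies over least squares, from Proposition 3.

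| $\tau$ | $1/g_2$ | $1/g_3$ | $1/g_5$ | $1/g_\infty$ | Cramér–Rao |
|---|---|---|---|---|---|
| 0.5 | 1.63 | 1.99 | 2.34 | 2.65 | 3.01 |
| 1 | 1.51 | 1.72 | 1.82 | 1.84 | 69.0 |

The values 1.63 and 1.99 agree with those in Zabolotnii (2026a). For the standard lognormal, all degrees together collect less than 3% of the Fisher information.

## 6. Discussion

### 6.1 Two sources of loss

The gap $I-I_S$ has two parts. The part $I-J_S$ is the price of knowing only $2S$ moments. The part $J_S-I_S$ is the price of using them through a polynomial. Under A2($\infty$) and A3, both vanish in the limit for determinate laws. For indeterminate laws the second never does.

### 6.2 Limitations: four boundaries

First, the results are first-order asymptotics at a fixed error law. Rule (2) is chosen for the proof and is far too cautious for practical sample sizes.

Second, Theorem 2(ii) concerns that rule. It does not describe plug-in estimators of much higher degree, whose sample moments need not approximate population moments.

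Third, $J_S$ is a guarantee based on moments alone. Adaptive estimators that estimate the density attain $I$ (Bickel 1982), which can be larger.

Fourth, the errors are scalar and independent of the design. Proposition 1 uses a factorization specific to one variable.

## 7. Conclusion

For errors with finite moments and finite information, raising the polynomial degree leads to full efficiency exactly when the moments determine the law. At every degree $S\ge2$, and for almost every moment vector, the same moments support a strictly better estimator. For indeterminate laws that advantage persists against all degrees together. Natural next problems are vector errors and a description of the laws with $I=\infty$ for which $I_\infty$ is finite.

# Supplementary material

## S1. Proofs of Proposition 1 and Corollary 1

An entire function has *type zero* if it is $O(e^{\varepsilon|z|})$ for every $\varepsilon>0$. For $y>0$, write $\Pi_y[u]=\pi^{-1}\int y\,u(t)/(t^2+y^2)\,dt$ for the Poisson integral. We use four classical facts.

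- **F1.** A law with a finite exponential moment $\int e^{\varepsilon|t|}d\mu$ is determinate. For a determinate law the polynomials are dense in $L^2$ (Akhiezer 1965, Chapter 2).
- **F2.** Let $\mu$ be indeterminate, with orthonormal polynomials $p_n$. Then $K(z)=\sum_n|p_n(z)|^2$ converges locally uniformly, and $K(z)=O(e^{\varepsilon|z|})$ for every $\varepsilon>0$ (Akhiezer 1965, §2.4).
- **F3.** A function of type zero that is polynomially bounded on the imaginary axis is a polynomial. If it is bounded there, it is constant (Boas 1954, Chapter 6).
- **F4.** Let $G$ have type zero, with $G\ge1$ on $\mathbb R$ and $\Pi_1[\log G]<\infty$. Then $G=|A|^2$ on $\mathbb R$ for some $A$ of type zero, and $\log|A(\pm iy)|\le\Pi_y[\log|A|]$. These are Akhiezer's factorization theorem and Nevanlinna's representation (Boas 1954, §§7.5 and 6.5).

Let $\mu$ be indeterminate. By F2, each $h=\sum c_np_n\in\mathcal H$ is an entire function of type zero, and
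$$|h(z)|^2\le\|h\|^2K(z). \tag{S.1}$$
Put $\rho(y)=K(iy)^{1/2}$. This is the supremum of $|p(iy)|$ over polynomials with $\|p\|=1$. The zeros of each $p_n$ are real, so $\rho$ is even, is nondecreasing in $|y|$, and grows faster than every power of $|y|$.

The next lemma is a standard device in weighted approximation (de Branges 1968; Koosis 1988, Chapter VI).

**Lemma S1.** *Let $\mu$ be indeterminate and have a density. If $h$ has type zero, $h\in L^2(\mu)$ and $h(iy)=O(\rho(y))$ as $|y|\to\infty$, then $h\in\mathcal H$ and (S.1) holds for $h$.*

*Proof.* Let $u\in L^2(\mu)$ satisfy $\int pu\,d\mu=0$ for all polynomials $p$. Put $U(z)=\int u(t)(t-z)^{-1}d\mu$. Since $\{tp(t)-zp(z)\}/(t-z)$ is a polynomial in $t$,
$$z\,p(z)\,U(z)=\int p(t)\,\frac{t\,u(t)}{t-z}\,d\mu .$$
Taking the supremum over $\|p\|=1$ gives
$$|y|\,\rho(y)\,|U(iy)|\le\|tu/(t-iy)\|\to0\qquad(|y|\to\infty).$$

Define
$$\Phi(z)=\int\frac{h(t)-h(z)}{t-z}\,u(t)\,d\mu .$$
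The quotient is bounded by $|h(t)|+|h(z)|+\max_{|w-z|\le1}|h'(w)|$, so $\Phi$ is entire of type zero. As $|y|\to\infty$,
$$iy\,\Phi(iy)=\int\frac{iy}{t-iy}\,hu\,d\mu-iy\,h(iy)U(iy)\ \to\ -\int hu\,d\mu .$$
By F3, $z\Phi(z)$ is constant. It vanishes at $0$, so $\int hu\,d\mu=0$.

Thus $h$ agrees $\mu$-almost everywhere with an entire element of $\mathcal H$. The two agree on a set of positive Lebesgue measure, and hence everywhere. ∎

### Proof of Proposition 1

Add a constant so that $G\ge1$ on $\mathbb R$. The function $G$ has type zero because $G'$ does, and it has finite moments of all orders under $\mu$. Below, $C$ denotes constants that do not depend on $y$ or on the polynomials involved.

*Step 1 (the primitive is almost in $\mathcal H$).* Let
$$G_1(z)=\frac{G(z)-G(0)}z=\int_0^1G'(\tau z)\,d\tau .$$
This function has type zero and lies in $L^2(\mu)$. By (S.1) and the monotonicity of $\rho$, $|G_1(iy)|\le\|G'\|\rho(y)$. Lemma S1 gives $G_1\in\mathcal H$.

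*Step 2 (a square root of slow growth).* Let $q_n$ be the partial sums of the orthogonal expansion of $G_1$. They are real and converge to $G_1$ pointwise. Write $1+q_n^2=|r_n|^2$ on $\mathbb R$, where $r_n$ is a polynomial with all its zeros in the lower half-plane. For $y>0$, Poisson's formula and (S.1) give
$$\Pi_y[\log(1+q_n^2)]=\log|r_n(iy)|^2\le\log\{(1+\|G_1\|^2)\,\rho(y)^2\}.$$
By Fatou's lemma, the same bound holds for $\Pi_y[\log(1+G_1^2)]$.

On $\mathbb R$ we have $G\le|t+iG(0)|\,(1+G_1^2)^{1/2}$. Also $\Pi_y[\log|t+iG(0)|]=\log(y+G(0))$. Therefore
$$\exp\Pi_y[\log G]\le C(1+y)\rho(y).$$
By F4, $G=|A|^2$ on $\mathbb R$, where $A$ has type zero and
$$|A(iy)|\le C\{(1+|y|)\rho(y)\}^{1/2}\qquad(y\in\mathbb R).$$

*Step 3 ($A$ multiplies polynomials into $\mathcal H$).* Let $p$ be a polynomial. Then $Ap$ has type zero and lies in $L^2(\mu)$. Since $\rho^{1/2}$ outgrows every power, Step 2 gives $A(iy)p(iy)=O(\rho(y))$. By Lemma S1,
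$$|A(iy)p(iy)|^2\le\rho(y)^2\int G|p|^2d\mu. \tag{S.2}$$

*Step 4 (the cost of multiplication).* On the set $\{G>|t|\}$, F2 gives $K(t)\le Ce^{\delta|t|/2}\le Ce^{\delta G(t)/2}$. Applying (S.1) to $p$ on that set,
$$\int G|p|^2d\mu\le\int|t||p|^2d\mu+C\|p\|^2\int Ge^{\delta G/2}d\mu\le C\,\|(t+i)p\|^2. \tag{S.3}$$

*Step 5 (conclusion).* Let $r$ be a polynomial with $\|r\|=1$, and put $p(z)=\{r(z)-r(-i)\}/(z+i)$. Then $\|(t+i)p\|\le1+\rho(1)$. For $|y|>1$, (S.2) and (S.3) give
$$|A(iy)|\,\{|r(iy)|-\rho(1)\}\le C(1+|y|)\rho(y).$$
The supremum of $|r(iy)|$ over such $r$ is $\rho(y)$, which tends to infinity. Hence $A(iy)=O(|y|)$.

By F3, $A$ is a polynomial, and so is $G$. If $G$ were nonconstant, then $G\ge|t|-C$ on $\mathbb R$. The law $\mu$ would have an exponential moment and would be determinate by F1. So $G$ is constant. ∎

### Proof of Corollary 1

Sufficiency follows from F1. Suppose that $\mu$ is indeterminate and that its scale score $u$ lies in $\mathcal H$. Solving $(tf)'=-uf$ on each half-line gives
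$$f(t)=c_\pm|t|^{a-1}e^{-G(t)},\qquad a=-u(0),\qquad G'(z)=\frac{u(z)-u(0)}z .$$
Integrability forces $a>0$, and Lemma S1 gives $G'\in\mathcal H$. Since $(tf)'$ is integrable, $|t|f$ is bounded.

If $c_+$ and $c_-$ are both positive, it follows that $G$ is bounded below. For $|t|\ge1$ we have $e^{G/4}f\le C|t|^{a/4}f^{3/4}$, which is integrable by Hölder's inequality. Proposition 1 makes $G$ constant, so $f$ is not integrable, a contradiction.

Otherwise, after a reflection, $c_-=0$. The symmetric density $|t|f(t^2)$ is positive on both half-lines. Its scale score is $2u(t^2)$, which is a limit of polynomials in its $L^2$ space. By the case just treated, this law is determinate, so polynomials are dense in its $L^2$ space. Taking even parts shows that they are dense in $L^2(\mu)$. This is impossible, because every element of $\mathcal H$ is entire. ∎

## S2. Proof of Theorem 2

Put $R=N^{1/100}$. A tilde denotes a quantity computed from the true errors. Their empirical law is $\mu_N$, with $L^2$ norm $\|\cdot\|_N$. Let $\eta_\infty$ be the projection of $s$ onto $\mathcal H$. Bounds below hold with probability tending to one.

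With $d=\hat\beta_1^{(0)}-\beta_1$, we have $\Delta_i:=e_i-\hat e_i=\bar e+dz_i$. By A1,
$$\max_i|\Delta_i|\le N^{-1/4},\qquad \sum_i|z_i|\Delta_i^2=O_p(1).$$
For any numbers $a_i$ determined by the errors, independence gives
$$\mathbb E\Bigl[\Bigl(\sum_iz_ia_i\Bigr)^2\Bigm|e_1,\dots,e_N\Bigr]\le v\sum_ia_i^2. \tag{S.4}$$

*Step 1 (reduction to a degree determined by the errors).* Let $\bar S$ be the largest $S$ with $\tilde M^{2S}/\tilde\lambda_S\le2R$. All moments are finite, so $\tilde M=o_p(N^c)$ for every $c>0$. Hence $\bar S\to\infty$ in probability.

Suppose that either the residual or the true-error version of the criterion is at most $2R$ at degree $S$. Then $S=O(\log N)$, the quantities $\hat M^{2S}$ and $\tilde M^{2S}$ are $O(R)$, and
$$\|\hat\Gamma_S-\tilde\Gamma_S\|+|\hat b-\tilde b|=O(R^2N^{-1/4})=o(1/R).$$
So the two versions have ratio $1+o(1)$, uniformly in such $S$. The criterion grows by a factor of at least 4 with each degree. Therefore $\hat S\in\{\bar S-1,\bar S\}$.

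It suffices to prove, for $S=\bar S$ and for $S=\bar S-1$, that
$$\sqrt N\{T(\hat\eta_S)-\beta_1\}=\frac{N^{-1/2}\sum_iz_i\eta_\infty(e_i)}{vI_\infty}+o_p(1), \tag{S.5}$$
in case (ii) along a subsequence. The central limit theorem and Theorem 1 then give both claims.

*Step 2 (linearization).* We have $\|\tilde\Gamma_S^{-1}\|\le2R$. The coefficient vector of $\tilde\eta_S$ therefore has norm $O(R^2)$, and that of $\hat\eta_S-\tilde\eta_S$ has norm $O(R^5N^{-1/4})$. On $[-\tilde M,\tilde M]$, these two polynomials and their first two derivatives are $O(R^3)$ and $O(R^6N^{-1/4})$ respectively. Taylor's formula gives
$$T(\hat\eta_S)-\beta_1=\frac{\sum z_i\hat\eta_S(e_i)-\bar e\sum z_i\hat\eta_S'(\hat e_i)+O_p(R^3)}{\sum z_i^2\hat\eta_S'(\hat e_i)} .$$

By (S.4), the vector $(N^{-1/2}\sum_iz_ie_i^k)_{k\le S}$ has norm $O_p(R)$. So we may replace $\hat\eta_S$ by $\tilde\eta_S$ in the first sum. Also $\hat\eta_S'(\hat e_i)=\tilde\eta_S'(e_i)+O(R^6N^{-1/4})$ uniformly in $i$. Conditioning on the errors and using Chebyshev's inequality,
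$$\frac1N\sum z_i\hat\eta_S'(\hat e_i)=o_p(1),\qquad \frac1N\sum z_i^2\hat\eta_S'(\hat e_i)=v\int\tilde\eta_S'\,d\mu_N+o_p(1).$$
The normal equations give $\int\tilde\eta_S'\,d\mu_N=\|\tilde\eta_S\|_N^2$. By (S.4) again, (S.5) follows once we show that
$$\|\tilde\eta_S-\eta_\infty\|_N\to0\quad\text{in probability}. \tag{S.6}$$

*Step 3 (determinate laws).* Here $\eta_\infty=s$. For $j\ge1$, choose $\chi_j\in C_c^1$ equal to 1 on $[-2^j,2^j]$ and to 0 outside $[-2^{j+1},2^{j+1}]$, with $|\chi_j|\le1$ and $|\chi_j'|\le1$. The function
$$w_{jk}=(\chi_jt^k)'-s\chi_jt^k$$
has mean zero and norm at most $C(k+1)2^{(j+1)k}$. Therefore
$$\sum_{j\ge1,\,k\ge0}j^{-2}(k+1)^{-4}\,4^{-(j+1)k}\,N\Bigl(\int w_{jk}\,d\mu_N\Bigr)^2$$
has bounded expectation.

Take $j$ with $\tilde M\le2^j<2\tilde M$. Then $j=O(\log N)$, and $2^{(j+1)k}\le\tilde M^{3S}=O(R^{3/2})$ for $k\le S$. For this $j$ we have $\int w_{jk}\,d\mu_N=\tilde b_k-\int st^k\,d\mu_N$. The vector of these differences, for $k\le S$, thus has norm $O_p(R^2N^{-1/2})$.

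It follows that $\tilde\eta_S$ is within $o_p(1)$, in $\|\cdot\|_N$, of the $\mu_N$-projection of $s$ onto the polynomials of degree at most $S$. For each fixed $S_0$,
$$\|\tilde\eta_S-s\|_N\le\|\eta_{S_0}-s\|_N+o_p(1)=(I-I_{S_0})^{1/2}+o_p(1).$$
Letting $S_0\to\infty$ proves (S.6).

*Step 4 (indeterminate laws).* The support is now unbounded. The function $\kappa(t)=-\log\mu(|e|>t)/\log t$ is continuous on $[2,\infty)$ and tends to infinity. Let $t_j$ minimize it on $[j,\infty)$, put $\kappa_j=\kappa(t_j)$, and take $N=\lceil t_j^{2\kappa_j}\rceil$. Then
$$\mu(|e|>t)\le t^{-\kappa_j}\quad(t\ge t_j),\qquad N\mu(|e|>t_j)\to\infty .$$
The second relation gives $\tilde M\ge t_j$. Hence
$$S\le L:=\lfloor\log(2R)/(2\log t_j)\rfloor .$$

For large $j$ we have $4L\le\kappa_j/2$. Integrating the tail bound gives $\mathbb E|e|^r\le2t_j^r\le8R^2$ for $r\le4L$. By Chebyshev's inequality,
$$\|\tilde\Gamma_S-\Gamma_S\|+|\tilde b-b|=O_p(R^2N^{-1/2}).$$
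As in Step 2, the coefficient vector of $\tilde\eta_S-\eta_S$ has norm $O_p(R^5N^{-1/2})$. For each fixed $S_0$,
$$\|\tilde\eta_S-\eta_{S_0}\|_N^2=\|\eta_S-\eta_{S_0}\|^2+o_p(1)\le I_\infty-I_{S_0}+o_p(1).$$
Also $\|\eta_{S_0}-\eta_\infty\|_N^2\to I_\infty-I_{S_0}$. Letting $S_0\to\infty$ proves (S.6). ∎

## S3. Proof of Theorem 3

Write $J=J_S$.

*Step 1 (the polynomial $V_m$).* Every $m\in\mathcal M$ is the moment vector of some law. Convolution with $\mathcal N(0,\varepsilon)$ acts on moment vectors by an invertible affine map, which tends to the identity as $\varepsilon\to0$. So for small $\varepsilon$, $m$ is the moment vector of such a convolution, and $J(m)\le1/\varepsilon$. Thus $J$ is finite and convex on $\mathcal M$. It is positive because $J\ge I_1$.

Let $\xi$ be a subgradient of $J$ at $m$, and put $V(t)=-J(m)-\sum_k\xi_k(t^k-m_k)$. Then $\int V\,d\nu=-J(m)$ for every $\nu$ with moments $m$. The subgradient inequality says that
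$$I(\nu)+\int V\,d\nu\ge0\quad\text{for every law }\nu\text{ with }2S\text{ finite moments}. \tag{S.7}$$
Applying (S.7) to translates of a Gaussian law shows that $V$ is bounded below. In particular, its coefficient of $t^{2S}$ is nonnegative.

*Step 2 (the function $\psi_m$).* Let $\nu_*$ be a weak limit of laws with moments $m$ whose information tends to $J(m)$. Its moments agree with $m$ through order $2S-1$, and its last moment $m_{2S}^*$ is at most $m_{2S}$. Hence $I(\nu_*)\le J(m)$ and $\int V\,d\nu_*\le-J(m)$. By (S.7), both are equalities.

Let $\phi^2$ be the density of $\nu_*$, with $\phi\ge0$. By (S.7), the quadratic form $4\int u'^2+\int Vu^2$ is nonnegative on smooth compactly supported perturbations of $\phi$, and it vanishes at $\phi$. Therefore $4\phi''=V\phi$. A zero of $\phi$ would be a double zero and would force $\phi\equiv0$, so $\phi>0$. The score $\psi_m=-2\phi'/\phi$ of $\nu_*$ satisfies (3).

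The law $\nu_*$ was chosen without reference to $\xi$, and $V=4\phi''/\phi$. So the subgradient is unique. Thus $J$ is continuously differentiable and $V_m=V$ is continuous in $m$. Step 1 also shows that $J$ is nonincreasing in $m_{2S}$.

*Step 3 (dependence on $m$).* Every solution of $2\psi'=\psi^2-V$ on all of $\mathbb R$ satisfies
$$|\psi(t)|\le4+\Bigl(2\max_{|u-t|\le1}V^+(u)\Bigr)^{1/2}.$$
Otherwise $\psi'\ge\psi^2/4$ would cause blow-up within unit distance, to the right if $\psi(t)>0$ and to the left if $\psi(t)<0$. Hence, locally uniformly in $m$,
$$|\psi_m(t)|\le C(1+|t|^S),\qquad|\psi_m'(t)|\le C(1+t^{2S}). \tag{S.8}$$

Let $\psi_1,\psi_2$ be solutions on $\mathbb R$ for polynomials $V_1,V_2$, and put $\phi_j=\exp(-\frac12\int\psi_j)$. Then
$$\{\phi_1\phi_2(\psi_1-\psi_2)\}'=-\tfrac12\phi_1\phi_2(V_1-V_2). \tag{S.9}$$
Take $V_1=V_2=V_m$ and $\psi_1=\psi_m$. Then (S.9) gives $(\phi_2/\phi_1)'=c/\phi_1^2$ for a constant $c$. The function $\phi_1^{-2}$ is not integrable on either half-line, so positivity of $\phi_2/\phi_1$ forces $c=0$. Thus $\psi_m$ is the only solution on $\mathbb R$.

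By uniqueness, (S.8) and the Arzelà–Ascoli theorem, $\psi_m$ and $\psi_m'$ depend continuously on $m$, locally uniformly in $t$. By (S.9) and Rolle's theorem, two distinct functions in the family $\{\psi_m\}$ agree in at most $2S+1$ points.

*Step 4 (parts (i) and (ii)).* If the subgraphs of the family shatter $r$ points, the two alternating patterns yield two members that cross at least $r-1$ times. So $r\le2S+2$, and the family is a VC-subgraph class.

For $m'$ near $m$, the functions $(x-\mathbb Ex)\psi_{m'}(e)$ have mean zero, have a square-integrable envelope by (S.8), and are $L^2$-continuous in $m'$. They form a Donsker class (van der Vaart and Wellner 1996, §§2.5–2.6). Since $\max_i|e_i-\hat e_i|\to0$ in probability, $\hat m\to m$ in probability. Therefore
$$N^{-1/2}\sum_iz_i\psi_{\hat m}(e_i)=N^{-1/2}\sum_iz_i\psi_m(e_i)+o_p(1).$$
Here replacing $\mathbb Ex$ by $\bar x$ costs $o_p(1)$, because $\int|\psi_{\hat m}-\psi_m|\,d\mu_N\to0$ in probability.

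By (S.8) and dominated convergence,
$$\mathbb E\sup_{|m'-m|\le r,\ |u|\le r}|\psi_{m'}'(e+u)-\psi_m'(e)|\to0\qquad(r\to0).$$
By (3), $2\mathbb E\psi_m'=J+\mathbb E\psi_m^2>0$. The mean value theorem and the law of large numbers now give
$$\sqrt N\{T(\psi_{\hat m})-\beta_1\}=\frac{N^{-1/2}\sum_iz_i\psi_m(e_i)}{v\,\mathbb E\psi_m'}+o_p(1).$$
The limit is centered normal with variance $\operatorname{Var}\psi_m/\{v(\mathbb E\psi_m')^2\}$. Part (i) follows from
$$\frac{(\mathbb E\psi_m')^2}{\operatorname{Var}\psi_m}\ge\frac{(\mathbb E\psi_m')^2}{\mathbb E\psi_m^2}\ge2\mathbb E\psi_m'-\mathbb E\psi_m^2=J(m).$$

At a law $\nu$ with finite information, Hájek's convolution theorem bounds the limiting variance of a regular estimator below by $1/\{vI(\nu)\}$. Taking the supremum over $\nu$ proves (ii).

*Step 5 (part (iii)).* Let $c$ be the coefficient of $t^S$ in $\eta_S$. Integration by parts under $\nu_*$ gives
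$$J(m)-I_S(m)=\int(\psi_m-\eta_S)^2d\nu_*+c^2(m_{2S}-m_{2S}^*).$$
Both terms on the right are nonnegative. If the left side vanishes, then $\nu_*$ has density $e^{-Q}$ with $Q'=\eta_S$, and $m_{2S}^*=m_{2S}$ unless $c=0$. So $m$ is exceptional.

Conversely, let $m$ be exceptional, with density $e^{-Q}$ and corresponding moment vector $m^0$. The integral of $2Q''-Q'^2$ is the same under $m$ and $m^0$, and it equals $I(e^{-Q})$. Since $J$ is nonincreasing in the last moment,
$$I_S(m)\ge I(e^{-Q})\ge J(m^0)\ge J(m)\ge I_S(m).$$
∎
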